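# Exact Polynomial-Size Semidefinite Reformulation of Multi-Uncertainty-Set Distributionally Robust Problems with Aggregate-Error Costs on Ellipsoidal Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies multi-uncertainty-set Wasserstein distributionally robust optimization with a loss that is a sum of $J$ maxima of affine functions of one aggregate error. The known exact reformulation enumerates all $\prod_jS_j$ combinations of pieces. For ellipsoidal cells in $\mathbb R^n$, Euclidean transport cost and samples interior to their cells, we give an exact semidefinite reformulation whose size is quadratic in $\sum_jS_j$ and polynomial in $n$ and in the logarithm of a condition number. The quadratic dependence extends to semialgebraic cells and transport costs under a curvature assumption. Without the aggregate structure, enumeration can be optimal: for one fixed cell in $\mathbb R^9$ and a large radius, every exact semidefinite reformulation for sums of $J$ two-piece maxima has size at least $2^J-2$.

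## 1 Introduction

Under an affine balancing policy, the output of each generator depends on the total wind forecast error. With piecewise-linear generation costs, the operating cost is therefore a sum of maxima of affine functions of one scalar. The data, the support and the transport distance still live in $\mathbb R^n$.

Wasserstein distributionally robust optimization (DRO) has finite convex reformulations for maxima of affine or concave functions [2, 3, 4]. Partition-based versions also allow uncertain cell weights [5]. Wang, Liu, Chen and Yu [1, Theorem 1] give such a reformulation for a cluster-based model and use it with ellipsoidal cells in DC optimal power flow (OPF). These formulations contain one group of constraints per affine piece. For $J$ generators with $S_j$ segments each, there are $\prod_jS_j$ pieces.

Ways around this growth are known in special settings. Gorissen and den Hertog [6] collect exact methods for robust sums of maxima: vertex enumeration, piece enumeration, cutting planes, and several separable cases. Esteban-Pérez and Morales [7] obtain a linear program when the ambiguity set is placed directly on the scalar error. The cost model in [1] also passes to a scalar ambiguity set. This changes the problem, and can change its value by an arbitrarily large factor (Section 4). To our knowledge, no exact polynomial-size formulation was known for the original ball on an ellipsoid.

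The contributions are the following.

- For aggregate-error losses, ellipsoidal cells, Euclidean distance and interior samples, we replace $\prod_jS_j$ by $(\sum_jS_j)^2$ without approximation (Theorem 1). We also restore a constraint that is missing from [1, Theorem 1].
- We obtain the same dependence on the loss for semialgebraic, possibly nonconvex cells whose transport profiles are regular (Theorem 2).
- For sums of maxima without aggregate structure, we exhibit a fixed nine-dimensional ambiguity set for which piece enumeration is optimal, up to a constant factor, among all semidefinite formulations (Theorem 3).

Our certificates combine matrix inequalities with Sherali–Adams products [8]. Khajavirad [9] uses such combinations for sparse quadratic programs, with size exponential in the number of neighbors of a variable that has a convex square term. The chain argument below is the standard one for the Lovász extension [10]. Writing tangents of a curve as sums of squares follows Scheiderer [11, 12]. The additional ingredient here is a monotonicity condition on those squares, which lets one certificate serve all combinations of pieces. The lower bound uses cone factorizations [13] and Scheiderer's idea of examining them near a smooth point [14]. Known superpolynomial semidefinite bounds for combinatorial problems [15, 16] concern growing combinatorial structures, whereas our cell is fixed.

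Section 2 states the main theorem. Section 3 gives the extension and the lower bound. Section 4 treats the OPF cost, and Section 5 concludes.

## 2 Compact reformulation theorem

Cell $\Xi_k\subset\mathbb R^n$, $k=1,\dots,K$, contains samples $\hat\omega_{k,1},\dots,\hat\omega_{k,N_k}$ with empirical distribution $\hat P_k$. Let $N=\sum_kN_k$, and let $\hat w$ be any probability vector. As in [1], consider

$$\min_{x\in\mathcal X}\ \sup_{w\in\mathcal W}\ \sum_{k=1}^Kw_k\sup_{P_k\in\mathcal P_k}\mathbb E_{P_k}[f(x,\omega)].\tag{1}$$

Here $\mathcal W$ consists of the probability vectors with $\|w-\hat w\|_1\le\delta_w$. The set $\mathcal P_k$ consists of the distributions on $\Xi_k$ whose optimal transport cost to $\hat P_k$, for a ground cost $c$, is at most $\delta_k>0$. We write $|\cdot|$ for the Euclidean norm.

A reformulation is *exact* if, for each fixed $x$, optimizing its other variables gives the worst-case expectation in (1). Its *size* counts scalar variables and constraints, apart from the description of $\mathcal X$. A matrix inequality of order $q$ counts $q(q+1)/2$. Coefficients may be arbitrary real numbers.

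### 2.1 Profiles and charts

Fix a unit vector $e$ and put $\Omega=e^\top\omega$. The *profile* of a sample $\hat\omega\in\Xi_k$ is the largest convex function $\psi$ on $\operatorname{conv}(e^\top\Xi_k)$ such that $\psi(e^\top\omega)\le c(\omega,\hat\omega)$ for all $\omega\in\Xi_k$.

An *arc* is the graph $\{(\Omega,\tau):\tau=\psi(\Omega)\}$ over an interval $[\Omega_-,\Omega_+]$, $\Omega_-<\Omega_+$, on which $\psi$ is strictly convex and differentiable. Slopes at the endpoints are one-sided and may be infinite. Let $P$ be the closed interval of finite slopes, and let

$$\varphi(p)=\max_{\Omega_-\le\Omega\le\Omega_+}\{p\Omega-\psi(\Omega)\}.$$

**Definition 1.** A *chart* for an arc is a convex set $U\subset\mathbb R^d$, with affine functions $\Omega,\tau$ and an affine symmetric $q\times q$ matrix function $\mathcal A$ on $U$, satisfying H1–H3 below. For a Hilbert space $\mathcal H$ and $y,\tilde y\in\mathcal H^q$, we write $[y,\tilde y]=\sum_{a,b}\mathcal A_{ab}\langle y_a,\tilde y_b\rangle$.

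- **H1.** The image of $U$ under $(\Omega,\tau)$ contains the arc. On $U$, we have $\Omega_-\le\Omega\le\Omega_+$ and $\mathcal A\succeq0$.
- **H2.** There are $\mathcal H$ and $y_p\in\mathcal H^q$, $p\in P$, with $[y_p,y_p]=\tau-p\Omega+\varphi(p)$ on $U$.
- **H3.** For $p_1\le p_2\le p_3\le p_4$ in $P$, we have $[y_{p_2}-y_{p_1},\,y_{p_4}-y_{p_3}]\ge0$ on $U$.

An *atlas* of a profile is a finite cover of its graph by charted arcs and line segments, all contained in the graph.

### 2.2 Main statement

Index the pieces of the loss by $\alpha=(j,l)$, where $1\le j\le J$ and $1\le l\le S_j$, and put $R=\sum_jS_j$. A *selection* $\sigma$ chooses one piece $(j,\sigma_j)$ for each $j$. Let $\mathcal S_2$ be the set of selections with $\sigma_j\ne1$ for at most two indices $j$. It has $O(R^2)$ elements.

**Theorem 1** (Exact reformulation of polynomial size)**.** *Assume the following.*

**C1.** *The set $\mathcal X$ is convex, and*
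$$f(x,\omega)=\sum_{j=1}^J\max_{1\le l\le S_j}\{a_{jl}(x)\,e^\top\omega+b_{jl}(x)\},$$
*where $a_{jl}$ and $b_{jl}$ are affine in $x$.*

**C2.** *Each cell is an ellipsoid $\Xi_k=\{\mu_k+\rho_k\Sigma_k^{1/2}v:|v|\le1\}$ with $\rho_k>0$ and $\Sigma_k\succ0$, and its samples lie in its interior. Let $\chi\ge2$ be such that each $\Sigma_k^{1/2}$ has condition number at most $\chi$ and each sample has $|v|\le1-1/\chi$.*

**C3.** *The ground cost is $c(\omega,\hat\omega)=|\omega-\hat\omega|$.*

*Then each sample's profile has an atlas with $O(n^3+n^2\log\chi)$ charts, each with $q=2(n+1)$ and a second-order cone representable set $U$. Problem (1) has the exact reformulation*

$$\begin{aligned}\min\quad&\eta+\nu(\delta_w-1)+\sum_k\hat w_kt_k\\ \text{s.t.}\quad&t_k+\eta-\nu\ge\lambda_k\delta_k+\frac1{N_k}\sum_is_{ik},\qquad0\le t_k\le2\nu,\qquad\lambda_k\ge0,\qquad x\in\mathcal X,\end{aligned}\tag{2}$$

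*with the following constraints for each sample $(k,i)$. At each endpoint $(\Omega,\tau)$ of a segment of its atlas,*

$$\sum_j\max_l\{a_{jl}(x)\Omega+b_{jl}(x)\}\le s_{ik}+\lambda_k\tau.\tag{3}$$

*For each chart, there are a matrix $G=(G_{\alpha\beta})\succeq0$ with $q\times q$ blocks and affine functions $r_{\alpha\beta}\ge0$ on $U$ such that*

$$s_{ik}+\lambda_k\tau-\sum_{\alpha\in\sigma}\big(a_\alpha(x)\Omega+b_\alpha(x)\big)=\sum_{\alpha,\beta\in\sigma}\big(\langle G_{\alpha\beta},\mathcal A\rangle+r_{\alpha\beta}\big)\quad\text{on }U,\quad\forall\sigma\in\mathcal S_2.\tag{4}$$

*These constraints form a semidefinite system of total size $O\big(Nn^4(n+\log\chi)R^2\big)$, with an absolute constant.*

The proof is in Appendix A. The atlases do not depend on the loss coefficients, the weights or the radii.

**Remark 1.** The bound $t_k\le2\nu$ is absent from [1, Eq. (7)], and it is needed. Without it one may take $\nu=0$, which removes all weight uncertainty. For example, let $\hat w=(\frac12,\frac12)$ and $\delta_w=1$, and let the local worst-case expectations be $0$ and $1$. The true value is $1$, while the program without the bound gives at most $\frac12$. Our comparisons refer to the corrected program.

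**Remark 2.** The loss may also be a finite maximum of functions of type C1, with different directions $e$, and of arbitrary affine functions of $\omega$. Constraint (5) below then splits over the terms, and the affine terms are handled by the conic constraints of [1]. Under C2–C3, this includes every loss allowed in [1, Theorem 1] with coefficients affine in $x$.

## 3 Scope of the reformulation

### 3.1 Semialgebraic cells and transport costs

A *Nash* map is a real analytic semialgebraic map.

**Assumption 1** (Regular profiles)**.** *The cells are compact and semialgebraic. The cost $c\ge0$ is continuous and semialgebraic, and vanishes exactly on the diagonal. The graph of each profile is a finite union of segments and arcs. Each arc has a parametrization on a compact interval that extends to a Nash map on a neighborhood and has nowhere zero velocity and curvature.*

Vertical tangents are allowed, and the cells need not be convex. For example, the assumption holds for polytopes with $c=|\omega-\hat\omega|$ or $c=|\omega-\hat\omega|^2$. In that case the nearest point of a slice $e^\top\omega=\Omega$ is piecewise affine in $\Omega$, so the profile consists of segments, hyperbolas or parabolas.

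**Theorem 2** (Semialgebraic extension)**.** *Under C1 and Assumption 1, there are atlases for which (2)–(4) is an exact semidefinite reformulation of size $O(R^2)$. The constant depends only on the cells, the samples, $c$ and $e$.*

The proof is in Appendix B.

### 3.2 A lower bound in fixed dimension

We now drop the common direction $e$. Let

$$f(x,\omega)=\sum_{j=1}^J\max\{\ell_{j0}(\omega),\ell_{j1}(\omega)\},$$

where $x$ is the coefficient vector of the affine functions $\ell_{jl}$.

**Theorem 3** (Optimality of enumeration)**.** *There is a compact convex set $\Xi\subset\mathbb R^9$ with nonempty interior, whose support function is representable by one $6\times6$ matrix inequality, with the following property. Take the single cell $\Xi$, one sample, Euclidean cost and radius $\delta\ge\operatorname{diam}\Xi$. For every $J\ge1$, each exact reformulation with affine objective, affine equations and linear matrix inequalities of orders $q_1,\dots,q_m$ satisfies*

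$$\sum_{i=1}^m\frac{q_i(q_i+1)}2\ \ge\ 2^J-2.$$

The proof is in Appendix C. Piece enumeration has size $O(2^J)$ for this set, so the bound is sharp up to a constant factor. It holds even though, for each fixed $x$, the loss has only $O(J^9)$ regions of linearity.

## 4 Application to the DC-OPF cost

The generation cost in [1] is

$$\sum_j\max_l\{m_{jl}(g_j-\beta_j\mathbf 1^\top\omega)+n_{jl}\}.$$

It satisfies C1 with $e=\mathbf 1/\sqrt n$, $a_{jl}=-\sqrt n\,m_{jl}\beta_j$ and $b_{jl}=m_{jl}g_j+n_{jl}$. Under C2–C3, Theorem 1 therefore represents its worst-case expectation over the original $n$-dimensional balls. With $S$ segments per generator, the dependence on the fleet drops from $S^J$ to $(JS)^2$. The CVaR constraints of [1] have polynomially many pieces and need only the correction in Remark 1.

Replacing a ball by the ball of the same radius on the interval $e^\top\Xi_k$ is not an exact alternative. Let $e=(1,0)$, $f=e^\top\omega$ and $\delta=1$, with one sample at the origin. Take an ellipse centered there that contains $\pm(1,L)$ and lies within distance $\varepsilon$ of the segment joining these points. The scalar model has value $1$. In the original model, the mean of every admissible distribution lies in the ellipse and has norm at most $1$. Its value is therefore at most $(1+\varepsilon)/L+\varepsilon$, which can be arbitrarily small.

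## 5 Conclusion

For aggregate-error costs on ellipsoidal cells with interior samples, the Euclidean multi-uncertainty-set problem has an exact semidefinite reformulation of polynomial size. Regular semialgebraic profiles give the same quadratic dependence on the number of segments. General sums of maxima can require exponential size already in dimension nine. The results concern formulation size; we make no claim about bit complexity or numerical performance. Singular profiles, and losses depending on two to eight aggregate coordinates, are not settled here.

## A Proof of Theorem 1

We first reduce the problem to inequalities on profiles. We then show that a chart represents such an inequality exactly, and finally construct the charts.

### A.1 Reduction to the profiles

For $V\in\mathbb R^K$, linear programming duality gives

$$\max_{w\in\mathcal W}w^\top V=\min\{\eta+\nu\delta_w+\hat w^\top\gamma:\ \eta+\gamma_k\ge V_k,\ |\gamma_k|\le\nu\}.$$

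Substitute $t_k=\gamma_k+\nu$. Optimal transport duality [3, Theorem 1], which applies to continuous losses and costs on compact cells, gives

$$\sup_{P_k\in\mathcal P_k}\mathbb E_{P_k}f=\inf_{\lambda_k\ge0}\Big\{\lambda_k\delta_k+\frac1{N_k}\sum_i\max_{\omega\in\Xi_k}\big[f(x,\omega)-\lambda_kc(\omega,\hat\omega_{k,i})\big]\Big\}.$$

Thus (1) is equivalent to (2) with the constraints

$$f(x,\omega)\le s_{ik}+\lambda_kc(\omega,\hat\omega_{k,i})\qquad\forall\omega\in\Xi_k.\tag{5}$$

From now on, fix $x$ and one sample, and drop their indices. The loss is a convex function of $\Omega$. By the definition of $\psi$, constraint (5) is equivalent to

$$\sum_j\max_l\{a_{jl}\Omega+b_{jl}\}\le s+\lambda\tau\tag{6}$$

on the graph of $\psi$. On a segment, convexity reduces (6) to the endpoint constraints (3). Each of these has a linear representation of size $O(R)$.

### A.2 Exactness on a chart

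**Lemma 1.** *Let $\lambda\ge0$. Inequality (6) holds on a charted arc if and only if (4) is solvable.*

*Proof.* Write $A(\sigma)=\sum_{\alpha\in\sigma}a_\alpha$ and $B(\sigma)=\sum_{\alpha\in\sigma}b_\alpha$.

**Step 1: Sufficiency.** Both sides of (4) are sums of functions of at most two coordinates of $\sigma$. Any such sum can be written as a constant plus one- and two-coordinate terms that vanish when one of their arguments equals $1$. Its values on $\mathcal S_2$ determine these terms. Hence (4) holds for every selection. Its right side is nonnegative on $U$, because $\sum_{\alpha,\beta\in\sigma}G_{\alpha\beta}\succeq0$ and $\mathcal A\succeq0$. Now H1 gives (6).

**Step 2: The certificate cone.** Let $\mathcal K$ be the convex cone of all possible right sides of (4), viewed as functions of an arbitrary selection and a point of $U$. Call a function of $\sigma$ *additive* if it is a sum of one-coordinate functions. The cone $\mathcal K$ contains:

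1. $[y(\sigma),y(\sigma)]$ for each additive $y(\sigma)\in\mathcal H^q$, by taking $G$ to be a Gram matrix;
2. $h(\sigma)r$, where $r$ is affine and nonnegative on $U$, and $h\ge0$ is additive or depends on at most two coordinates.

For the second item, note that a nonnegative additive function is a sum of nonnegative one-coordinate functions.

Assume (6). We must show that $s+\lambda\tau-A\Omega-B\in\mathcal K$. If $\lambda=0$, this function equals $(\Omega_+-\Omega)h_-+(\Omega-\Omega_-)h_+$ with nonnegative additive $h_\pm$, and we are done. Otherwise scale to $\lambda=1$. Then (6) says

$$\varphi(A(\sigma))\le s-B(\sigma)\qquad\forall\sigma.\tag{7}$$

The cone $\mathcal K$ does not depend on the labeling of pieces, so we may assume $a_{j1}\le\dots\le a_{jS_j}$ for each $j$.

**Step 3: One chain.** A *chain* $\sigma^0,\dots,\sigma^L$ runs from $(1,\dots,1)$ to $(S_1,\dots,S_J)$, raising one coordinate by one at each step. If step $k$ raises coordinate $j$ to $l$, put $z_k(\sigma)=\mathbf 1\{\sigma_j\ge l\}$. For any sequence $X_0,\dots,X_L$, define

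$$\mathcal IX(\sigma)=X_0+\sum_{k=1}^Lz_k(\sigma)(X_k-X_{k-1}).$$

This function is additive and equals $X_k$ at $\sigma^k$. If the sequence is nonnegative and monotone, then $\mathcal IX\ge0$.

The numbers $p_k=A(\sigma^k)$ are nondecreasing, and $\mathcal Ip=A$. Put $\Phi=\mathcal I\varphi(p)$. Let $\bar p_k$ be the point of $P$ nearest to $p_k$, and write $y_k=y_{\bar p_k}$. Outside $P$, the maximum defining $\varphi$ is attained at an endpoint. So H2 gives

$$\tau-p_k\Omega+\varphi(p_k)=[y_k,y_k]+(p_k-\bar p_k)_+(\Omega_+-\Omega)+(\bar p_k-p_k)_+(\Omega-\Omega_-).$$

Apply $\mathcal I$. The last two terms give elements of $\mathcal K$, since their coefficients are nonnegative and monotone in $k$. For the first term, expansion with $z_k^2=z_k$ gives

$$\mathcal I\big([y,y]\big)=[\mathcal Iy,\mathcal Iy]+2\sum_{i<k}(1-z_i)z_k\,[y_i-y_{i-1},\,y_k-y_{k-1}].$$

By H3 and Step 2, this also lies in $\mathcal K$. Therefore $\tau-A\Omega+\Phi\in\mathcal K$ for every chain.

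**Step 4: Averaging chains.** Let $\pi$ be a distribution on selections. The comonotone coupling $\pi'$ of its marginals is supported on some chain. Let $\Phi$ be the function of that chain. Additive functions have the same mean under $\pi$ and $\pi'$, so (7) yields

$$\mathbb E_\pi\Phi=\mathbb E_{\pi'}\varphi(A)\le\mathbb E_{\pi'}(s-B)=\mathbb E_\pi(s-B).$$

By the minimax theorem for matrix games, some convex combination $\bar\Phi$ of chain functions satisfies $\bar\Phi\le s-B$ at every selection. Hence

$$s+\tau-A\Omega-B=(\tau-A\Omega+\bar\Phi)+(s-B-\bar\Phi)\in\mathcal K.\qquad\square$$

### A.3 Charts for an ellipsoid

Translate and scale so that the sample is $0$ and the largest semiaxis is $1$. These operations preserve the existence of charts. Then

$$\Xi=\{\omega:|v|\le1\},\qquad v=W(\omega-\mu),\qquad I\preceq W\preceq\chi I,\qquad|W\mu|\le1-1/\chi.$$

Write $X\lesssim Y$ if $X\le\chi^CY$ for an absolute constant $C$, and $X\asymp Y$ if this holds in both directions.

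The cell contains the ball of radius $\chi^{-2}$ about $0$ and lies in the ball of radius $2$. At a boundary point, the normal $g=Wv$ satisfies $1\le|g|\le\chi$ and $g^\top\omega\ge1/\chi$. The radial map $\omega\mapsto\omega/|\omega|$ and the normal map $\omega\mapsto g/|g|$ are bi-Lipschitz from $\partial\Xi$ to the unit sphere, with constants $\lesssim1$.

It suffices to treat $\Omega\ge0$; the other half follows by replacing $e$ with $-e$. Let $\Omega_*=\max\{\Omega:\Omega e\in\Xi\}$. On $[0,\Omega_*]$, the profile is the segment $\psi(\Omega)=\Omega$.

**Step 1: The nearest-point path.** For $0\le\theta\le\bar\theta:=1/\Omega_*$, let $\omega_\theta$ maximize $e^\top\omega-\theta|\omega|^2/2$ over $\Xi$. This point lies on the boundary, and

$$e=\theta\omega_\theta+\zeta_\theta g_\theta,\qquad\zeta_\theta\ge0.\tag{8}$$

Put $\Omega_\theta=e^\top\omega_\theta$, $\tau_\theta=|\omega_\theta|$ and $u_\theta=\omega_\theta/\tau_\theta$. Optimality gives $\psi(\Omega_\theta)=\tau_\theta$. The path joins the maximizer of $\Omega$ to $\Omega_*e$.

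Equation (8) implies $\theta+\zeta\asymp1$. Thus all eigenvalues of $M=\theta I+\zeta W^2$ are $\asymp1$, and the inverse of $\left(\begin{smallmatrix}M&g\\g^\top&0\end{smallmatrix}\right)$ has norm $\lesssim1$. By the implicit function theorem, the path is analytic on $[0,\bar\theta]$. Differentiation gives

$$\begin{aligned}M\omega'+\zeta'g&=-\omega,&g^\top\omega'&=0,\\M\omega''+\zeta''g&=-2(I+\zeta'W^2)\omega',&g^\top\omega''&=-|W\omega'|^2.\end{aligned}\tag{9}$$

Consequently, $|\omega'|,|\zeta'|\lesssim1$ and $|\omega''|\lesssim|\omega'|$. Also,

$$\Omega_\theta'=-\theta\,\omega'^\top M\omega',\qquad\tau_\theta'=-\omega'^\top M\omega'/\tau_\theta.$$

Let $\Delta=|\omega_0-\omega_{\bar\theta}|$. We claim that

$$|\omega'|\asymp|u'|\asymp|v'|\asymp\Delta,\qquad|u''|,|v''|\lesssim\Delta.\tag{10}$$

Projecting (9) onto $g^\perp$ shows that $|\omega'|\asymp\angle(u_\theta,g_\theta)$; this angle is acute. By (8), it equals $\angle(u_\theta,e)+\angle(e,g_\theta)$. Since $e=u_{\bar\theta}=g_0/|g_0|$, the bi-Lipschitz bounds give

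$$|\omega_\theta'|\asymp|\omega_\theta-\omega_{\bar\theta}|+|\omega_\theta-\omega_0|.$$

The right side is at least $\Delta$. It is also $\lesssim\Delta$, because $|v_\theta-v_0|^2=2(\Omega_0-\Omega_\theta)/\zeta_0$ is nondecreasing in $\theta$. Finally, $v'=W\omega'$ and $u'=(I-uu^\top)\omega'/\tau_\theta$, where $\omega'\perp g$ and $\cos\angle(u,g)\gtrsim1$. This proves (10).

If $\Delta=0$, there is no curved part. Assume $\Delta>0$. The slope of the profile is $p_\theta=1/(\theta\tau_\theta)$. It is monotone by convexity, and strictly so because it is analytic and nonconstant.

**Step 2: Factorization of the tangents.** Put $\kappa_\theta=\zeta_\theta/(\theta\tau_\theta)$. Equation (8) gives, for all $(\omega,\tau)$,

$$\tau-\tau_\theta-p_\theta(\Omega-\Omega_\theta)=(\tau-u_\theta^\top\omega)+\kappa_\theta(1-v_\theta^\top v).\tag{11}$$

Every chart will use the coordinates $(\omega,\tau)$ and

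$$\mathcal A=\frac12\begin{pmatrix}\tau&\omega^\top\\\omega&\tau I\end{pmatrix}\oplus\frac12\begin{pmatrix}1&v^\top\\v&I\end{pmatrix},\qquad y_\theta=\big((1,-u_\theta)\otimes h,\ (1,-v_\theta)\otimes h_\theta\big).$$

Here $h$ is a unit vector of $\mathcal H$, and $h_\theta\in\mathcal H$ will satisfy $\|h_\theta\|^2=\kappa_\theta$. Every set $U$ will include the constraints $|v|\le1$ and $|\omega|\le\tau$, together with the bounds on $\Omega$ of its arc. These give $\mathcal A\succeq0$.

For $\mathsf K(\theta,\tilde\theta)=2[y_\theta,y_{\tilde\theta}]$, direct multiplication gives

$$\mathsf K=\tau(1+u_\theta^\top u_{\tilde\theta})-(u_\theta+u_{\tilde\theta})^\top\omega+\langle h_\theta,h_{\tilde\theta}\rangle\big((v_\theta-v)^\top(v_{\tilde\theta}-v)+1-|v|^2\big).\tag{12}$$

Thus (11) gives H2. By integration over rectangles, H3 follows once $\partial_\theta\partial_{\tilde\theta}\mathsf K\ge0$ on $U$ for $\theta<\tilde\theta$. Below, a tilde denotes evaluation at $\tilde\theta$.

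**Step 3: The vertical end.** For $\theta\le1/4$, equation (8) gives $\zeta\gtrsim1$. Therefore

$$k_\theta:=-\frac{\kappa'_\theta}{2\kappa_\theta}=\frac1{2\theta}+O(\chi^C).$$

By (10),

$$d_\theta:=v'_\theta-k_\theta(v_\theta-v_0)=\tfrac12v_0'+O(\chi^C\theta|v_0'|).$$

Let $\Lambda$ be the circular cone with axis $v_0'$ and half-angle $\pi/4$. Choose $\theta_1=\chi^{-C_1}$ with a sufficiently large absolute constant $C_1$. On $(0,\theta_1]$, we then have $k_\theta>0$ and $v_\theta',d_\theta\in\operatorname{int}\Lambda$, and $u_\theta'$ is within angle $\pi/4$ of $u_0'$.

For the arc $[0,\theta_1]$, add the constraint $v-v_0\in\Lambda$ to $U$. The path satisfies it, since $v_\theta-v_0$ is an integral of $v'$. Take $h_\theta=\sqrt{\kappa_\theta}\,h$. Then

$$\partial_\theta\partial_{\tilde\theta}\mathsf K=\tau u'^\top\tilde u'+\sqrt{\kappa\tilde\kappa}\Big(\big(d+k(v-v_0)\big)^\top\big(\tilde d+\tilde k(v-v_0)\big)+k\tilde k(1-|v|^2)\Big).$$

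This is nonnegative, because vectors of $\Lambda$ have nonnegative inner products.

**Step 4: The remaining arcs.** By (10), we can choose $\varepsilon\asymp1$ with $\chi^{-2}|u'|^2\ge\varepsilon|v'|^2$ along the path. Suppose an interval $T\subset[\theta_1,\bar\theta]$ of length $\ell>0$ has these properties:

- (a) $\kappa$ is monotone on $T$;
- (b) any two values of $u'$ on $T$ form an angle at most $\pi/3$, and likewise for $v'$;
- (c) $\max_T|v'|\le2\min_T|v'|$;
- (d) $8\ell\max_T|\kappa'|\le\varepsilon+\min_T\kappa$.

Let $\theta_T$ be its midpoint. Add to $U$ the constraints

$$\tau\ge\chi^{-2},\qquad|v-v_{\theta_T}|\le\ell\max_T|v'|.$$

The path over $T$ satisfies both. By (c), we have $|v_\theta-v|\le4\ell|v_\theta'|$ on $U$ for $\theta\in T$.

Take $h_\theta=\mathbf 1_{[0,\kappa_\theta]}\in L^2(\mathbb R_+)$, so that $\langle h_\theta,h_{\tilde\theta}\rangle=\min\{\kappa,\tilde\kappa\}$. By (a), the same argument attains this minimum throughout each side of the diagonal. By symmetry, call that argument $\theta$. Equation (12), with (b) and (d), gives

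$$\begin{aligned}\partial_\theta\partial_{\tilde\theta}\mathsf K&=\tau u'^\top\tilde u'+\kappa\,v'^\top\tilde v'+\kappa'(v_\theta-v)^\top\tilde v'\\&\ge|v'||\tilde v'|\Big(\frac{\varepsilon+\kappa}2-4\ell|\kappa'|\Big)\ \ge\ 0.\end{aligned}$$

So the arc over $T$ has a chart.

**Step 5: Counting arcs.** Equation (8) gives $\omega-\mu=M^{-1}(e-\theta\mu)$. Hence $(\theta,\zeta_\theta)$ is a zero of the nonzero polynomial

$$|W\operatorname{adj}(M)(e-\theta\mu)|^2-(\det M)^2,$$

whose degree is at most $2n$. By analyticity, the path lies on one irreducible factor.

Consider the functions $\kappa$, $\kappa'$, $|v'|$ and the coordinates of $u'/|u'|$ and $v'/|v'|$. By (9) and Cramer's rule, their squares are rational functions of $(\theta,\zeta)$ of degree $O(n)$, with denominators that do not vanish over $[\theta_1,\bar\theta]$. By Bézout's theorem, each is constant or takes every value at most $O(n^2)$ times.

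The total variation of a continuous function is the integral of its number of preimages. Thus the two unit vectors have total variation $O(n^3)$. Each of the three functions

$$|v'|,\qquad\kappa+\varepsilon,\qquad\max\{|\kappa'|,\varepsilon/(16\bar\theta)\}$$

has a ratio of maximum to minimum that is $\lesssim1$ on $[\theta_1,\bar\theta]$. Their logarithms therefore have total variation $O(n^2\log\chi)$.

Cut at the sign changes of $\kappa'$, and whenever the sum of these variations has increased by a small absolute constant. This yields $O(n^3+n^2\log\chi)$ intervals on which (a)–(c) hold, $\kappa+\varepsilon$ varies by a factor at most $17/16$, and the third function varies by a factor at most $2$.

It remains to check (d). If $\max_T|\kappa'|\le\varepsilon/(8\bar\theta)$, it follows from $\ell\le\bar\theta$. Otherwise $|\kappa'|\ge\frac12\max_T|\kappa'|$ throughout $T$, and

$$\ell\max_T|\kappa'|\le2\big(\max_T\kappa-\min_T\kappa\big)\le\big(\varepsilon+\min_T\kappa\big)/8.$$

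**Step 6: Size.** Each $U$ is defined by a bounded number of linear and second-order cone constraints of dimension $O(n)$. It is strictly feasible: take the midpoint of its parameter interval, shrink $v_\theta$ slightly, and increase $\tau$. Conic duality therefore represents each condition $r_{\alpha\beta}\ge0$ on $U$ with $O(n)$ variables.

Comparing affine coefficients turns (4) into $O(nR^2)$ linear equations. The matrix $G$ has order $2(n+1)R$. Each chart thus contributes size $O(n^2R^2)$. Together with Section A.1, Lemma 1 and Step 5, this proves Theorem 1. $\square$

## B Proof of Theorem 2

Section A.1 and Lemma 1 apply unchanged. By compactness, it suffices to construct a chart with a semidefinite description for a short subarc around each point of each regular arc. Parametrize the arc by $(\Omega(r),\tau(r))$, with $\Omega$ increasing and the chosen point at $r=0$.

**Step 1: An algebraic lift.** We use the local form of the Artin–Mazur theorem [17, Theorem 8.4.4]. It provides a Nash immersion $\xi(r)\in\mathbb R^d$ near $0$, with first coordinates $(\Omega(r),\tau(r))$. It also provides polynomials $g_1,\dots,g_{d-1}$ that vanish on this curve and have independent gradients at $\xi(0)$.

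Define the affine function

$$\ell_s(\xi)=\Omega'(s)(\tau-\tau(s))-\tau'(s)(\Omega-\Omega(s)).$$

Its gradient is orthogonal to $\xi'(s)$. Hence there are analytic multipliers $m_i(s)$ for which

$$L_s=\ell_s+\sum_im_i(s)g_i+C\sum_ig_i^2$$

has zero value and zero gradient at $\xi(s)$. The Hessian of $L_0$ at $\xi(0)$ is positive in the direction $\xi'(0)$, since the arc is convex with nonzero curvature. For large $C$, it is positive definite. Taylor's formula gives

$$L_s(\xi)=(\xi-\xi(s))^\top H_s(\xi)(\xi-\xi(s)),$$

where $H_s(\xi)$ is analytic in $s$ and polynomial of bounded degree in $\xi$, and $H_0(\xi(0))\succ0$.

**Step 2: A finite factorization.** View $H_s$ as an affine function of a finite vector of monomials in $\xi$. Choose a small simplex containing the monomial vector of $\xi(0)$ in its interior. Barycentric coordinates give

$$H_s(\xi(r))=\sum_i\alpha_i(r)H_{s,i},\qquad\alpha_i(r)>0,\qquad H_{s,i}\succ0,$$

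for small $r$ and $s$. Set

$$Y(r,s)=\Big(\sqrt{\alpha_i(r)}\,H_{s,i}^{1/2}(\xi(s)-\xi(r))\Big)_i.$$

Then $|Y|^2=\ell_s(\xi(r))$. Also $Y=(s-r)Z(r,s)$, where $Z$ is analytic and $Z(0,0)\ne0$.

The entries of $Y/\sqrt{\Omega'(s)}$ are linear combinations of the entries of the semialgebraic vector $F(r)=(\sqrt{\alpha_i(r)},\sqrt{\alpha_i(r)}\,\xi(r))_i$. Their coefficients depend only on $s$. Take these coefficients as $y_p$, where $p=\tau'(s)/\Omega'(s)$. Let $U$ be the convex hull of the points $(\Omega(r),\tau(r),F(r)F(r)^\top)$ over the subarc, and let $\mathcal A$ be the matrix coordinate. Then H1 and H2 hold.

**Step 3: Monotonicity.** It suffices to verify H3 at the generating points of $U$. For this, we show that the vectors $\partial_s(Y/\sqrt{\Omega'(s)})$ have directions close to one fixed direction.

If $\Omega'(0)>0$, this follows from continuity and $Z(0,0)\ne0$. Otherwise the point is an endpoint with vertical tangent. Reflecting if necessary, assume $r,s\ge0$. Nonzero curvature makes $\Omega'(s)/s$ positive and analytic at $0$, so we may absorb its inverse square root into $Z$. Then

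$$\partial_s\big(s^{-1/2}(s-r)Z\big)=s^{-3/2}(r+s)\big(Z/2+O(s)\big).$$

Again the directions are close to that of $Z(0,0)$. On a sufficiently short subarc their inner products are positive, and integration gives H3.

**Step 4: Size.** The closed convex hull of a semialgebraic set of dimension one is a projected spectrahedron [12]. Thus $U$ is one, and by duality so is the cone of affine functions nonnegative on $U$. These descriptions, the order of $\mathcal A$ and the number of charts are independent of the loss. Each system (4) therefore has size $O(R^2)$. $\square$

## C Proof of Theorem 3

**Step 1: The cell.** Identify $u=(u_1,u_2)$ with $u_1+\mathrm iu_2$. Let $\mathcal V$ be the span of the real polynomials of degree at most two and

$$u_1|u|^2,\qquad u_2|u|^2,\qquad\operatorname{Re}u^3,\qquad|u|^4.$$

This space has dimension ten and is invariant under translations. Complete $D(u)=(1+|u|^2)^2$ to a basis $D,P_1,\dots,P_9$ of $\mathcal V$. Put

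$$\omega(u)=\big(P_i(u)/D(u)\big)_{i=1}^9,\qquad\Xi=\overline{\operatorname{conv}}\,\omega(\mathbb R^2).$$

The set $\Xi$ is compact and has nonempty interior. Affine functions on it correspond to elements of $\mathcal V$ through $\ell\mapsto D\cdot(\ell\circ\omega)$.

Its support function at $a$ is the least $\gamma$ for which $\gamma D-\sum_ia_iP_i\ge0$. By Hilbert's theorem [18], a nonnegative bivariate quartic is a sum of squares of quadratics. This gives the $6\times6$ representation. Since $\delta\ge\operatorname{diam}\Xi$, the worst-case expectation is $V(x)=\max_{\omega\in\Xi}f(x,\omega)$.

**Step 2: An analytic factorization.** Consider an exact reformulation with objective $o(x,w)$ and block-diagonal constraint $\mathcal L(x,w)\succeq0$. Let $d=\sum_iq_i(q_i+1)/2$.

For each $u$ and each $z\in\{0,1\}^J$, the affine function $o(x,w)-\sum_j\ell_{jz_j}(\omega(u))$ is nonnegative on the feasible set. On that set it therefore equals

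$$\langle\mathcal L(x,w),B\rangle+\gamma$$

for some block-diagonal $B\succeq0$ and some $\gamma\ge0$. This is the usual factorization argument [13]: restrict to the smallest face containing the feasible matrices, and apply semidefinite duality there.

If $V(x)<0$, choose a feasible $w$ with $o(x,w)<0$, and set $A_x=\operatorname{diag}(\mathcal L(x,w),1,-o(x,w))$. Write $D(u)\operatorname{diag}(B,\gamma,1)=bb^\top$, with $b=b(u,z)$ block diagonal. Then

$$S_x(z,u):=-D(u)\sum_j\ell_{jz_j}(\omega(u))=\|A_x^{1/2}b(u,z)\|_F^2.\tag{13}$$

The conditions defining $B,\gamma,b$ are semialgebraic and do not depend on a choice of $x$. We may thus choose $b$ semialgebraically in $u$. Semialgebraic functions are analytic outside a set of smaller dimension [17]. Hence all the finitely many maps $b(\cdot,z)$ are analytic near a common closed disk, with center $u_0$.

**Step 3: Test losses.** For small $h>0$, put $\varepsilon_j=h^{J+1-j}$ for $0\le j\le J$, and $\eta=\sqrt h$. For each $y\in\{0,1\}^J$, choose $x=x(y,h)$ such that

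$$S_x(z,u_0+v)=|v^2-\varepsilon_0\bar v|^2+\eta\varepsilon_0^4+\sum_{j:\,z_j\ne y_j}\big((1+\eta)\varepsilon_j^4-2\varepsilon_j^2|v|^2\big).$$

Such an $x$ exists because this expression is additive in $z$ and all its terms belong to $\mathcal V$. In particular,

$$|v^2-\varepsilon_0\bar v|^2=|v|^4-2\varepsilon_0\operatorname{Re}v^3+\varepsilon_0^2|v|^2.$$

Let $j$ be the largest index at which $z$ and $y$ differ, with $j=0$ if $z=y$. Writing $\varepsilon=\varepsilon_j$, we obtain

$$\varepsilon^{-4}S_x(z,u_0+\varepsilon v)=\begin{cases}|v^2-\bar v|^2+\eta,&z=y,\\(|v|^2-1)^2+\eta+O(h)(1+|v|^3),&z\ne y.\end{cases}\tag{14}$$

The function $(|v|^2-1)^2+\eta$ is at least an absolute constant times $\eta(1+|v|^3)$. So, for small $h$, every $S_x(z,\cdot)$ is positive. Its leading form is $|u|^4$, so $S_x/D$ is bounded away from zero. Hence $V(x)<0$, and (13) applies.

**Step 4: Rigidity of the limits.** Fix $y,z$, and let $F_h(u)=A_x^{1/2}b(u,z)$. Its entries lie in a fixed finite-dimensional space of analytic functions. By (13), they are bounded on the disk uniformly in $h$. By equivalence of norms, so are their third derivatives. Therefore

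$$\varepsilon^{-2}F_h(u_0+\varepsilon v)=Q_h(v)+O(\varepsilon)$$

on bounded sets. Here $Q_h$ is a matrix of polynomials of degree at most two, with Laplacian $\Delta Q_h=\Delta F_h(u_0)$. By (14), the $Q_h$ are bounded. Let $Q$ be any subsequential limit as $h\to0$.

If $z\ne y$, then $\|Q\|_F^2=(|v|^2-1)^2$. Each entry of $Q$ vanishes on the unit circle, so it is a constant multiple of $|v|^2-1$. Thus $\|\Delta Q\|_F^2=16$.

If $z=y$, then $\|Q\|_F^2=|v^2-\bar v|^2$. So $Q$ vanishes at $0$ and at the three cube roots of unity. The average of a quadratic over these roots is $Q(0)+\Delta Q/4$. Thus $\Delta Q=0$.

**Step 5: Rank.** Consider the $2^J\times2^J$ matrix

$$M_h(y,z)=\|\Delta F_h(u_0)\|_F^2=\big\langle A_{x(y,h)},\ \Delta b(u_0,z)\,\Delta b(u_0,z)^\top\big\rangle.$$

Both factors lie in a space of block-diagonal symmetric matrices of dimension $d+2$. Hence $\operatorname{rank}M_h\le d+2$. By Step 4, $M_h$ converges to $16(\mathbf 1\mathbf 1^\top-I)$, which is invertible. Therefore $d+2\ge2^J$. $\square$
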